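# Wave Packets and Symmetric Hyperbolic Systems with Arbitrary Eigenvalue Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvelets give sparse matrices for Fourier Integral Operators and, through them, for symmetric hyperbolic systems whose characteristics have constant multiplicity. We ask what remains without this hypothesis. Sparsity fails: for a certain smooth $2\times2$ system in the plane, the curvelet matrix needs at least $c\lambda^3$ entries at frequency $\lambda$, which is the cost of time stepping. A fast solver exists nonetheless. For any fixed $\varepsilon,M>0$, every linear symmetric hyperbolic system on the $d$-torus with smooth, time-independent coefficients can be solved up to unit time, for data of bandwidth $\lambda$ and with relative error $O(\lambda^{-M})$, in $O(\lambda^{d+\varepsilon})$ exact arithmetic operations, precomputation included. The same exponent holds for energy-stable symmetric difference schemes with piecewise smooth coefficients. The proof rests on a bound for the number of wave packets that fail to stay sparse, valid however the eigenvalues cross.

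## 1. Introduction

The subject of this paper is the representation and fast evaluation of the solution operator of

$$\partial_tu+\sum_{j=1}^dA_j(x)\,\partial_ju+A_0(x)\,u=0, \tag{1}$$

where the $A_j$ are smooth $m\times m$ matrices, Hermitian for $j\ge1$. Candès and Demanet [2] showed that Fourier Integral Operators are sparse in a tight frame of curvelets, and proposed to build fast hyperbolic solvers on this fact. In [3] they proved sparsity for (1) when the eigenvalues of $\sum_{j\ge1} A_j(x)\xi_j$ have constant multiplicity. This excludes, for instance, the optics of biaxial crystals. We make no assumption on the eigenvalues.

To speak of operation counts, we work with difference schemes. On the grid $G_N=(\mathbb Z/N\mathbb Z)^d$, a *scheme* is an operator

$$Ku(x)=\sum_{k\in\mathbb Z^d,\ |k|_\infty\le w}a_k(x+k/2)\,u(x+k), \tag{2}$$

where the $a_k$ are smooth $m\times m$ matrix functions on $(\mathbb R/N\mathbb Z)^d$. Let $\Sigma\subset G_N$ be a set of singular points and put $r(x)=\min(N,1+\operatorname{dist}_\infty(x,\Sigma))$. We call $K$ *piecewise smooth* if

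$$|\partial^\alpha a_k|\le C_\alpha r^{-|\alpha|},\qquad \#\{x\in G_N:r(x)\le\rho\}\le CN^{d-1}\rho\quad(\rho\ge1), \tag{3}$$

and *smooth* if moreover $\Sigma=\emptyset$, so that $r=N$. Thus $\Sigma$ may be a union of boundaries and interfaces, along which (3) only asks the coefficients to be bounded. We call $K$ *hyperbolic* if it is symmetric to leading order and energy-stable:

$$|\partial^\alpha(a_k-a_{-k}^*)|\le C_\alpha r^{-1-|\alpha|},\qquad \operatorname{Im}\langle Ku,u\rangle\le CN^{-1}\|u\|^2. \tag{4}$$

The propagator $E(t)=e^{-itK}$ then obeys $\|E(t)\|\le e^{Ct/N}$ for $t\geq0$. Centered differences of any order for (1) give smooth hyperbolic schemes. Unit time in (1) corresponds to $t=N$, which time stepping reaches in about $N^{d+1}$ operations.

Constants may depend on $d,m,w$, on the constants in (3) and (4), and on fixed exponents such as $\varepsilon$ and $M$, but never on $N$. We count exact arithmetic operations, comparisons and memory accesses. Roots of unity and values of fixed window functions are available at unit cost.

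## 2. Wave packets

We use two tight frames. The first is the planar curvelet frame $(\gamma_\mu)$ of [2]. A curvelet at scale $j$, with center $x_\mu$ and codirection $\xi_\mu$, has norm comparable to $1$ and spectrum in $|\xi|\asymp2^j$. For every $k$ it obeys

$$|\gamma_\mu(x)|\le C_k2^{3j/4}\big(1+2^j|\langle\xi_\mu,x-x_\mu\rangle|+2^{j/2}|x-x_\mu|\big)^{-k}. \tag{5}$$

There are about $4^j$ such curvelets per unit area, evenly spread over the directions. For systems, each is multiplied by the coordinate vectors of $\mathbb C^m$.

The second frame lives on the grid. It has the isotropic parabolic scaling of [5] and is built as in [6]. Let $N=R^2$, with $R\geq4$ a power of two. Fix a real $g\in C_c^\infty((-1,1)^d)$ with $\sum_{p\in\mathbb Z^d}g(\cdot-p)^2=1$. For $\mu=(p,q,e)$, with $p,q\in\mathbb Z^d$ and $e$ a coordinate vector, put

$$\psi_\mu(y)=g(y-p)e^{i\pi q\cdot y}e,\qquad \varphi_\mu=\mathcal S\psi_\mu,\qquad \mathcal Sf(x)=(2R)^{-d/2}\sum_{l\in\mathbb Z^d}f\Big(\frac{x+Nl}{R}\Big).$$

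Write $n=2d$ and $z_\mu=(p,\pi q)\in\mathbb R^n$. The packet $\varphi_\mu$ depends only on $e$ and on the class of $z_\mu$ in the phase space

$$\mathbb T=(\mathbb R/R\mathbb Z)^d\times(\mathbb R/2\pi R\mathbb Z)^d,$$

so there are $m2^dR^n$ packets. Discrete Fourier analysis on each window shows that $Wu=(\langle u,\varphi_\mu\rangle)_\mu$ is an isometry. Both $W$ and $W^*$ are applied by FFTs in $O(N^d\log N)$ operations.

## 3. Main results

The hypothesis of constant multiplicity cannot be dropped from [3].

**Theorem 3.1.** *There are a real symmetric $2\times2$ system (1) on $\mathbb R^2$, whose coefficients have bounded derivatives of all orders, a square $Q$, and $c>0$ with the following property. Let a matrix be within $c$, in operator norm, of the curvelet matrix of the solution operator at time $2$. Then for all large $j$ it has at least $c\,8^j$ nonzero entries in the columns of scale $j$ centered in $Q$.*

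What survives in general is an estimate of weak type.

**Theorem 3.2.** *Let $K$ be a smooth hyperbolic scheme, $N$ a power of four, and $\varepsilon,M>0$. For $0\le t\le N$, all but at most $C\,t\,N^{d-1+\varepsilon}$ columns of $WE(t)W^*$ are within $N^{-M}$ in $\ell_2$ of a vector with at most $CN^\varepsilon$ nonzero entries.*

This says nothing at $t=N$. Its use is that it holds at all shorter times. Roughly speaking, the packets which need time steps as short as $t$ make up a fraction $t/N$ of the total, and they need $N/t$ steps. Each time scale therefore costs about $N^d$. This leads to our main theorem.

**Theorem 3.3.** *Let $\varepsilon,M>0$. There is a deterministic algorithm which, given the entries and singular set of a piecewise smooth hyperbolic scheme $K$, a vector $u$, and $0\le t\le N$, computes $e^{-itK}u$ with error at most $N^{-M}\|u\|$ in $CN^{d+\varepsilon}$ operations, all precomputation included.*

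The input has size $N^d$, so the exponent is optimal up to $\varepsilon$. The algorithm computes no eigenvalue, ray or phase. It finds the exceptional packets by counting the entries of its own vectors.

**Corollary 3.4.** *Consider any system (1) on $\mathbb R^d/\mathbb Z^d$, and let $\varepsilon,M>0$. Let $u(0)$ be a trigonometric polynomial of degree at most $\lambda$, where $\lambda\geq1$, and let $0\le T\le1$. The values of $u(T)$ on a uniform grid of mesh at most $1/\lambda$ can be computed, with root mean square error at most $C\lambda^{-M}\|u(0)\|_{L_2}$, in $C\lambda^{d+\varepsilon}$ operations and evaluations of the coefficients.*

Because crossings are unrestricted, we may also embed an arbitrary scheme in a hyperbolic one. The following needs neither symmetry nor ellipticity.

**Corollary 3.5.** *Let $\varepsilon,M>0$, and let $K$ be an invertible piecewise smooth scheme with $\|K^{-1}\|\le\kappa$, where $N\le\kappa\le N^C$ is given. Then $K^{-1}f$ can be computed with error at most $N^{-M}\|f\|$ in $C\kappa N^{d-1+\varepsilon}$ operations.*

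For comparison, the standard bound for conjugate gradients on the normal equations is $O(\kappa N^d\log N)$.

In the proofs we may assume that $N$ is large.

## 4. Importance of the crossings

We prove Theorem 3.1. Choose real functions $\beta_k\in C_c^\infty((\frac1{k+1},\frac1k))$ with $\int\beta_k=2^{-k}$ and $|\beta_k^{(l)}|\le C_l2^{-k}k^{2l+2}$. Let $\sigma_k=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ for odd $k$ and $\sigma_k=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ for even $k$. The system

$$\partial_tu+\partial_1u+\sum_{k\ge1}\beta_k(x_1)\sigma_k\,\partial_2u=0$$

has smooth coefficients and a unitary propagator. Take the Fourier transform in $x_2$ and integrate along the lines $x_1-t=\text{const}$. On data supported in $-1\le x_1\le0$, the propagator at time $2$ is the translation by $(2,0)$ composed with the unitary multiplier

$$\Theta(\xi_2)=e^{-i\xi_2\sigma_1/2}\,e^{-i\xi_2\sigma_2/4}\,e^{-i\xi_2\sigma_3/8}\cdots.$$

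Write $\Theta=\Theta'\Theta''$, where $\Theta'$ collects the first $j$ factors. If $P_k^\pm$ are the eigenprojections of $\sigma_k$, then

$$\Theta'=\sum_{\epsilon\in\{\pm1\}^j}e^{-i\xi_2y_\epsilon}P_1^{\epsilon_1}\cdots P_j^{\epsilon_j},\qquad y_\epsilon=\sum_{k\le j}\epsilon_k2^{-k}.$$

As in the Rudin–Shapiro construction [16], every product of projections has norm $2^{-(j-1)/2}$, and the $y_\epsilon$ are $2^{-j}$-separated. The tail obeys $\|\partial^l\Theta''\|\le2^{-jl}$. On frequencies $|\xi_2|\le C2^j$ it is therefore a convolution in $x_2$ with a kernel of bounded $L_1$ norm.

Let $Q=[-\frac23,-\frac13]^2$. Consider the $\asymp4^j$ curvelets of scale $j$ centered in $Q$ whose codirection is within $\pi/4$ of the $x_2$ axis. By (5), $f=\Theta''(\gamma_\mu e)$ satisfies $\int|f|\,dx_2\le C2^{-j/4}$ for every $x_1$. Bernstein's inequality gives

$$\sum_\epsilon|f(x_1,x_2-y_\epsilon)|\le\int\big(2^j|f|+|\partial_2f|\big)\,dx_2\le C2^{3j/4}.$$

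Hence $\|\Theta(\gamma_\mu e)\|_\infty\le C2^{j/4}$. Any translate of this function is orthogonal to all curvelets except those of scale $j+O(1)$, which have $L_1$ norm $O(2^{-3j/4})$. The part of $\gamma_\mu$ outside the strip $-1\le x_1\le0$ has norm $O(2^{-j})$.

So all the entries of the column are $O(2^{-j/2})$, while its $\ell_2$ norm is $\|\gamma_\mu\|\asymp1$. Approximating it to within a small constant takes at least $c2^j$ entries. Summing over the columns proves the theorem. ∎

## 5. Sparsity away from the crossings

In this section $K$ is smooth and hyperbolic, and $N=R^2$. We rescale time and put $E_F(s)=WE(Rs)W^*$ for $0\le s\le R$.

**Proposition 5.1.** *Fix $0<\eta\le1/4$ and $M>0$. For large $R$ there is a $1$-Lipschitz function $\varrho:\mathbb T\to[0,R]$ such that:*

1. *$\#\{\mu:\varrho(z_\mu)\le\rho\}\le CR^{n-1+\eta}\rho$ for all $\rho\ge1$;*
2. *the part of column $\mu$ of $E_F(s)$ at distance more than $R^\eta(1+s)$ from $z_\mu$ has norm at most $R^{-M}$;*
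3. *if $s\le1$ or $s\le R^{-\eta}\varrho(z_\mu)$, this column is within $R^{-M}$ of a vector with at most $CR^{n\eta}$ nonzero entries.*

Theorem 3.2 follows. There is no exceptional column if $s=t/R\le1$, and otherwise there are at most $CR^{n-1+2\eta}s=CtN^{d-1+\eta}$.

### 5.1. Symbols and moments

Let $z=(y,\xi)\in\mathbb R^n$. We write $f=O_\rho(\sigma)$ if $|\partial^\alpha f|\le C_\alpha\sigma\rho^{-|\alpha|}$ for all $\alpha$. Let $\operatorname{Op}$ denote Weyl quantization and $\#$ the composition of symbols. We use two standard facts [19, Chapter 4], both uniform in $\rho\ge1$:

- if $f=O_\rho(\sigma)$ and $f'=O_\rho(\sigma')$, then $\|\operatorname{Op}f\|\le C\sigma$ and $f\#f'=O_\rho(\sigma\sigma')$;
- if $\nabla f=O_\rho(\sigma)$ and $\nabla f'=O_\rho(\sigma')$, then $f\#f'-ff'=O_\rho(\sigma\sigma')$.

Introduce

$$H(y,\xi)=R\sum_ka_k(Ry)e^{ik\cdot\xi/R},\qquad U(s)=e^{-is\operatorname{Op}H}.$$

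By (3) and (4), $H=H_0+H_1$ with $H_0=(H+H^*)/2=O_R(R)$ and $H_1=O_R(1/R)$. In particular $\|U(s)\|\le C$ for $0\le s\le R$. Since $\operatorname{Op}(H)f(y)=R\sum_k a_k(Ry+k/2)f(y+k/R)$, we have $E(Rs)\mathcal S=\mathcal SU(s)$ on Schwartz functions. Poisson summation gives

$$\langle E(Rs)\varphi_\mu,\varphi_{\mu'}\rangle=2^{-d}\sum_{\mu''\equiv\mu'}\langle U(s)\psi_\mu,\psi_{\mu''}\rangle, \tag{6}$$

where the sum runs over the lifts of $\mu'$ from $\mathbb T$ to $\mathbb R^n$. It is thus enough to prove (2) and (3) of the proposition, in the $\ell_1$ norm, for the coefficients of $U(s)\psi_\mu$.

For $\zeta\in\mathbb R^n$ and $\sigma\ge1$, let $Z_j=\operatorname{Op}(z_j-\zeta_j)$ and

$$\|f\|_{k,\zeta,\sigma}=\sum_{l=0}^k\ \sum_{j_1,\dots,j_l}\sigma^{-l}\|Z_{j_1}\cdots Z_{j_l}f\|_{L_2}.$$

A commutator with $Z_j$ differentiates a symbol, so operators with symbol $O_1(1)$ are uniformly bounded in these norms. Moreover,

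$$|\langle f,\psi_\mu\rangle|\le C_k\|f\|_{k,\zeta,\sigma}\big(1+|z_\mu-\zeta|/\sigma\big)^{-k}. \tag{7}$$

Indeed, the left side equals $|\langle(Z_j/\sigma+i)^kf,(Z_j/\sigma-i)^{-k}\psi_\mu\rangle|$. Take for $j$ the largest coordinate of $z_\mu-\zeta$ in modulus, and use the decay of $g$ or $\hat g$.

Write $\nabla^\perp=(\partial_\xi,-\partial_y)$.

**Lemma 5.2.** *Let $\rho,\sigma\ge1$, let $\zeta(s)$ be a $C^1$ curve, and let $G$ be a matrix symbol, bounded with all its derivatives, such that $G-G^*=O_1(1/\rho)$. Suppose that each component of $\nabla^\perp G(z)-\zeta'(s)\,\mathrm{Id}$ has the form*

$$\rho^{-1}\Big(\sigma c_0+\sum_{j=1}^nc_j\,(z_j-\zeta_j(s))\Big),$$

*with $c_0,\dots,c_n=O_1(1)$ uniformly in $s$. Then for $0\le s\le\rho$,*

$$\|e^{-is\operatorname{Op}G}f\|_{k,\zeta(s),\sigma}\le C_k\|f\|_{k,\zeta(0),\sigma},$$

*where $C_k$ depends only on the constants in the $O_1$ bounds.*

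*Proof.* The commutator of $\mathcal D=\partial_s+i\operatorname{Op}G$ with $Z_j$ is exactly the quantization of the $j$th component of $\nabla^\perp G-\zeta'$. Also, $\operatorname{Op}(c_j(z_j-\zeta_j))-\operatorname{Op}(c_j)Z_j$ has symbol $O_1(1)$. Hence, if $\mathcal Du=0$ and $l\le k$,

$$\|\mathcal D(\sigma^{-l}Z_{j_1}\cdots Z_{j_l}u)\|\le C\rho^{-1}\|u\|_{k,\zeta(s),\sigma}.$$

The energy inequality for $\mathcal D$ and Gronwall's lemma finish the proof. ∎

Take $G=H$, $\zeta=z_\mu$ and $\rho=\sigma=1+s$. Summing (7) with $k$ large proves part (2) of the proposition, and therefore also part (3) when $s\le1$.

### 5.2. The exceptional set

The set where the eigenvalues of $H_0$ cross can be very irregular, so we use Taylor polynomials instead. Put $L=R^{1-\eta}$ and $M_1=M+2n+2$, and fix $D$ with $\eta(D+1)\ge M_1+1$. The Taylor polynomial $P$ of $H_0$ of degree $D$ at a real point $z_*$ is Hermitian on $\mathbb R^n$, and

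$$H_0-P=O_L(R^{-M_1})\quad\text{on }B(z_*,2L). \tag{8}$$

For $z\in\mathbb R^n$ and $0<\rho\le L$, call $(z,\rho)$ *regular* if there is a $z_*$ with $|z-z_*|+\rho\le2L$ whose polynomial $P$ has a constant number of distinct eigenvalues on the **complex** ball of center $z$ and radius $\rho$. Let $\varrho(z)$ be the supremum of such $\rho$, or $0$ if there is none. A ball with real center contained in a regular ball is regular, so $\varrho$ is $1$-Lipschitz. It is periodic because $H_0$ is.

Fix $z_*$, and let $h$ be the largest number of distinct eigenvalues of $P$ on $\mathbb C^n$. The Hankel determinant

$$\Delta=\det\big(\operatorname{tr}P^{j+l}\big)_{0\le j,l<h}$$

is a polynomial of degree at most $Dm^2$. By its Vandermonde factorization, it is nonzero exactly where there are $h$ distinct eigenvalues. So if $z\in B(z_*,L)$ and $\varrho(z)<\rho\le L$, then $\Delta$ has a complex zero within $\rho$ of $z$.

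For such $z$, choose $\beta$ maximizing $(2n\rho)^{|\beta|}|\partial^\beta\Delta(z)|$. The maximum is positive. If $\beta=0$, Taylor's formula gives $|\Delta-\Delta(z)|\le(e^{1/2}-1)|\Delta(z)|$ on the complex ball, which rules out a zero. Thus, for some derivative $\Delta_1$ of $\Delta$ and some $j$,

$$|\Delta_1(z)|\le2n\rho\,|\partial_j\Delta_1(z)|,\qquad\partial_j\Delta_1(z)\ne0.$$

On a line parallel to the $j$th axis, the partial fraction expansion of $\partial_j\Delta_1/\Delta_1$ shows that such points lie within $C\rho$ of one of boundedly many complex roots. By Fubini's theorem, they occupy a volume at most $CL^{n-1}\rho$ in $B(z_*,L)$.

Covering $\mathbb T$ by $C(R/L)^n$ such balls gives $\operatorname{vol}\{\varrho<\rho\}\le CR^{n-1+\eta}\rho$. This is trivial for $\rho>L$. Since $\varrho$ is Lipschitz and the $z_\mu$ form a fixed lattice, part (1) of the proposition follows.

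### 5.3. Eigenvalues on a regular ball

Regularity gives no lower bound on the gaps between eigenvalues. It does give bounds which are independent of the gaps. Say that a function $f(\omega)$ has *degree at most $D'$* if $F(\omega,f(\omega))=0$ for a nonzero polynomial $F$ of degree at most $D'$. By taking resultants, sums, products and quotients of functions of bounded degree have bounded degree. The next lemma is a form of Bernstein's inequality for algebraic functions; compare [15].

**Lemma 5.3.** *Let $f$ be holomorphic in the unit disc, of degree at most $D'$, with $\min_{|\omega|=\tau}|f|\le1$ for all $1/2<\tau<1$. Then $|f|\le C(D')$ for $|\omega|\le1/2$.*

*Proof.* Otherwise take a sequence $f_l$ violating every bound. After normalization and passage to a subsequence, the corresponding polynomials $F_l$ converge to some $F\ne0$. Choose $\tau\in(1/2,1)$ so that the leading coefficient of $F(\omega,\cdot)$ has no zero on $|\omega|=\tau$. For $Y>1$ large, $F(\omega,v)\ne0$ when $|\omega|=\tau$ and $|v|=Y$. The same holds for $F_l$ with $l$ large, so $|f_l|\ne Y$ on the circle. By connectedness $|f_l|<Y$ there, and the maximum principle gives a contradiction. ∎

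Let $(z_0,\rho)$ be regular, with polynomial $P$. The distinct eigenvalues $\nu_j$ of $P$ are holomorphic on the complex ball, and so are

$$\Pi_j=\prod_{l\ne j}\frac{P-\nu_l}{\nu_j-\nu_l}.$$

On the real ball, the $\Pi_j$ are the orthogonal eigenprojections, and $\nabla P=O_\rho(1)$ by (8). By Weyl's inequality the $\nu_j$ are uniformly Lipschitz there.

Fix a real $z\in B(z_0,\rho/2)$ and a real unit vector $v$, and restrict to the disc $z+\omega\rho v/2$, $|\omega|<1$. Lemma 5.3 applies to the entries of $\Pi_j$ and to $(\nu_j-\nu_j(z))/(C\rho)$, since these are bounded by $1$ for real $\omega$. By the minimum principle, it also applies to $(\nu_j-\nu_l)/(\nu_j(z)-\nu_l(z))$, which has no zero. Cauchy's estimates and polarization in $v$ give, on $B(z_0,\rho/2)$,

$$\Pi_j=O_\rho(1),\qquad\nabla\nu_j=O_\rho(1),\qquad|\partial^\alpha(\nu_j-\nu_l)|\le C_\alpha\rho^{-|\alpha|}|\nu_j-\nu_l|. \tag{9}$$

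The last bound with $|\alpha|=1$ shows that each gap stays comparable to its value $g_{jl}=|\nu_j-\nu_l|(z_0)$. Consequently

$$\nu_j-\nu_l=O_\rho(g_{jl}),\qquad(\nu_j-\nu_l)^{-1}=O_\rho(1/g_{jl}). \tag{10}$$

### 5.4. Propagation in a regular ball

It remains to prove part (3) when $1<s\le R^{-\eta}\varrho(z_\mu)$. Put $z_0=z_\mu$ and $\rho=\varrho(z_0)/2$. This pair is regular, with $\rho\ge R^\eta/2$ and $s\le2R^{-\eta}\rho$. Define

$$\Pi_j^0=\Pi_j(z_0),\qquad V=\sum_j\Pi_j\Pi_j^0,\qquad\Lambda=\sum_j\nu_j\Pi_j^0,$$

so that $PV=V\Lambda$ and $V(z_0)=\mathrm{Id}$. By (9), $V^{\pm1}=O_\rho(1)$ on $B(z_0,4c\rho)$ for a small constant $c$.

Choose a map $\vartheta:\mathbb R^n\to B(z_0,4c\rho)$ which is the identity on $B(z_0,3c\rho)$ and obeys $\vartheta-z_0=O_\rho(\rho)$. We compose $P,V,\Lambda,\nu_j$ with $\vartheta$ and keep their names. The identities and bounds above then hold on all of $\mathbb R^n$. Put $\tilde H=P+H_1$.

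Group the eigenvalues into clusters $I$, the connected components of the graph which joins $j$ and $l$ when $g_{jl}\le1$. Let $Q_I=\sum_{j\in I}\Pi_j^0$. By (10), $\nu_j-\nu_l=O_\rho(1)$ within a cluster, and $(\nu_j-\nu_l)^{-1}=O_\rho(1)$ between different clusters.

*Decoupling the clusters.* For every $k\geq0$ we construct $V_k=V+O_\rho(1/\rho)$ and $G_k=\Lambda+O_\rho(1/\rho)$, with $G_k$ commuting with every $Q_I$, such that

$$\mathcal R_k:=\tilde H\#V_k-V_k\#G_k=O_\rho(\rho^{-1-k}). \tag{11}$$

For $k=0$, take $V$ and $\Lambda$, and use $\nabla P,\nabla\Lambda=O_\rho(1)$. Given (11), put $F=V^{-1}\mathcal R_k$ and

$$Y=\sum_IQ_IFQ_I,\qquad Y'=-\sum_{j\not\sim l}\frac{\Pi_j^0F\,\Pi_l^0}{\nu_j-\nu_l},$$

where $j\not\sim l$ means that the clusters differ. Both symbols are $O_\rho(\rho^{-1-k})$. With $V_{k+1}=V_k+VY'$ and $G_{k+1}=G_k+Y$, we get

$$\mathcal R_{k+1}=V\big(F+[\Lambda,Y']-Y\big)+O_\rho(\rho^{-2-k}).$$

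The first term vanishes, which completes the induction.

*Motion within a cluster.* Fix $k$ with $\rho^{-k}\le R^{-M_1}$. Write $V_k\#V^{-1}=\mathrm{Id}-f$, where $f=O_\rho(1/\rho)$. Then $V'=V^{-1}\#\sum_{l=0}^kf^{\#l}$ is $O_\rho(1)$, and $V_k\#V'=\mathrm{Id}+O_\rho(\rho^{-1-k})$. For $0\le\tau\le s$, put

$$u_I(\tau)=\operatorname{Op}(V_k)\,e^{-i\tau\operatorname{Op}G_k}\,Q_I\operatorname{Op}(V')\,\psi_\mu.$$

Choose $j\in I$, and let $\zeta_I'=\nabla^\perp\nu_j(\zeta_I)$ with $\zeta_I(0)=z_0$. For $R$ large, this curve stays in $B(z_0,c\rho)$ up to time $s$.

On the range of $Q_I$ we have $G_k=\nu_j\,\mathrm{Id}+O_\rho(1)$ and $G_k-G_k^*=O_\rho(1/\rho)$. Also $\nabla^2\nu_j=O_\rho(1/\rho)$. Taylor's formula for $\nabla^\perp\nu_j$ at $\zeta_I(\tau)$ therefore verifies the hypothesis of Lemma 5.2 with $\sigma=1$. Thus

$$\|u_I(\tau)\|_{l,\zeta_I(\tau),1}\le C_l\quad\text{for every }l. \tag{12}$$

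*The error.* By (8) and a cutoff, $H-\tilde H=O_\rho(R^{-M_1})+h$, where $h=O_\rho(R)$ vanishes on $B(z_0,2c\rho)$. For $\zeta\in B(z_0,c\rho)$, write

$$h=\sum_jh_j\,(z_j-\zeta_j),\qquad h_j=\frac{(z_j-\zeta_j)\,h}{|z-\zeta|^2}.$$

Then $\operatorname{Op}h=\sum_j\operatorname{Op}(h_j)Z_j+\operatorname{Op}h_0$, where $h_0,\dots,h_n$ are $O_\rho(R/\rho)$ and vanish on the same ball. Iterating and using (12), we find $\|\operatorname{Op}(h)u_I\|\le C_lR\rho^{-l}$ for every $l$.

Together with (11), this shows that $\sum_Iu_I$ solves $i\partial_\tau u=\operatorname{Op}(H)u$, $u(0)=\psi_\mu$, with errors $O(R^{-M_1})$ in the equation and in the data. By Duhamel's formula,

$$\Big\|U(s)\psi_\mu-\sum_Iu_I(s)\Big\|_{L_2}\le CR^{1-M_1}.$$

By Section 5.1, only the $O(R^{2n})$ indices within $R^\eta(1+s)$ of $z_\mu$ need be considered. On these, the coefficients of the error have $\ell_1$ norm $O(R^{-M-1})$. By (7) and (12), so do the coefficients of $u_I(s)$ outside $B(\zeta_I(s),R^\eta)$. There are at most $m$ such balls. In view of (6), Proposition 5.1 is proved. ∎

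## 6. Fast multiplication and inversion

### 6.1. Local time steps

We use the following recursion twice, first in phase space and then on the grid. Here $1_B$ is the coordinate projection onto a set $B$.

**Lemma 6.1.** *Let $t_j=b^jt_0$ for $0\le j\le J$, with $b\ge2$ an integer. Let $\mathcal E(t)$, $t>0$, be a semigroup of matrices with $\|\mathcal E(t)\|\le e^{Ct/t_J}$. Suppose that matrices $S_j$ and index sets $B_j\subset X_j$, with $B_0=\emptyset$, obey*

$$\|S_j-\mathcal E(t_j)1_{B_j^c}\|\le\delta,\qquad\|1_{X_j^c}\mathcal E(t)1_{B_j}\|\le\delta\quad(0<t\le t_j).$$

*Define*

$$F_0=S_0,\qquad F_j=S_j+(1_{X_j}F_{j-1})^b\,1_{B_j}. \tag{13}$$

*Then $\|F_J-\mathcal E(t_J)\|\le(C'b)^J\delta$, provided the right side is at most $1$. An evaluation of $F_J$ applies $S_J$ once, and applies $S_{j-1}$ at most $t_J/t_{j-1}$ times, always to vectors supported in $X_j$.*

*Proof.* Let $e_j=\|F_j-\mathcal E(t_j)\|$, and suppose inductively that $be_{j-1}\le1$. The first $b$ powers of $Y=1_{X_j}F_{j-1}$ are then uniformly bounded. Put $T_0=1_{B_j}$ and $T_l=\mathcal E(lt_{j-1})1_{B_j}$. We have $\|YT_l-T_{l+1}\|\le Ce_{j-1}+\delta$ for $l<b$. Telescoping gives $e_j\le Cb(e_{j-1}+\delta)$, which proves the estimate. The count is read off from (13). ∎

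The recursion stops at any level where $B_j$ is empty.

### 6.2. Proof of Theorem 3.3 for smooth schemes with $N$ a power of four

Let $s=t/R>0$, let $\eta$ be small, and let $\delta=R^{-M_0}$ with $M_0$ large. Put

$$b=\lceil R^\eta\rceil,\qquad J=\lceil3/\eta\rceil,\qquad s_j=sb^{j-J},$$

$$d_j=R^\eta(1+s_j),\qquad\delta_j=\delta R^{-(n+1)(J+1-j)}.$$

We use Proposition 5.1 with accuracy $\delta_0$. The function $\varrho$ enters only the analysis. We shall compute sets $B_j$, and matrices $S_j$ with at most $R^{(n+3)\eta}$ nonzero entries per column, such that

$$\|S_j-E_F(s_j)1_{B_j^c}\|\le\delta_{j+1}, \tag{14}$$

$$B_j\subset\{\mu:\varrho(z_\mu)<2d_j\},\qquad B_j=\emptyset\ \text{ if }s_j\le1. \tag{15}$$

*The first level.* Since $Rs_0\le1/R$, a Taylor polynomial of bounded degree approximates $E(Rs_0)$ to within $\delta_0$. It has the form $u\mapsto\sum_kc_k(x)u(x+k)$ with boundedly many $k$, and the $c_k$ are found in $O(N^d)$ operations. If $g_p$ is the periodization of $g(x/R-p)$, its frame matrix has entries

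$$(2R)^{-d}\sum_ke^{i\pi q\cdot k/R}\sum_x\langle c_k(x)e,e'\rangle\,g_p(x+k)\,g_{p'}(x)\,e^{i\pi(q-q')\cdot x/R}.$$

All the inner sums are obtained from $O(R^d)$ FFTs of size $(2R)^d$, after which each entry costs $O(1)$. Let $S_0$ keep the entries within distance $d_0$ of the diagonal, and let $B_0=\emptyset$. Each column has error at most $2\delta_0$, and (14) follows.

*The next levels.* Fix $j\ge1$ and an index $\mu$. Let $\mathcal T$ be the map which erases the entries farther than $d_j$ from $z_\mu$, and applies the soft threshold $v\mapsto\operatorname{sgn}(v)(|v|-\delta_j)_+$ to the real and imaginary parts of the others. It is $1$-Lipschitz on $\ell_2$. Starting from the coordinate vector $v_0$ of index $\mu$, compute

$$v_{l+1}=\mathcal T(S_{j-1}v_l),\qquad0\le l<b.$$

Stop as soon as some $v_l$ has more than $R^{(n+3)\eta}$ nonzero entries, or has a nonzero entry in $B_{j-1}$. In that case put $\mu$ in $B_j$ and set column $\mu$ of $S_j$ to zero. Otherwise store $v_b$ as this column. Doing this for all $\mu$ costs $O(R^nbR^{2(n+3)\eta})$ operations.

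*Proof of (14).* Let $u_0=v_0$ and $u_l=E_F(ls_{j-1})v_0$, and put $\beta=\max_{1\le l\le b}\|\mathcal Tu_l-u_l\|$. Until the iteration stops, (14) at level $j-1$ gives

$$\|S_{j-1}v_l-u_{l+1}\|\le(1+C/b)\|v_l-u_l\|+C\delta_j,$$

and the Lipschitz property gives $\|v_{l+1}-u_{l+1}\|\le\|S_{j-1}v_l-u_{l+1}\|+\beta$. Hence

$$\|S_{j-1}v_l-u_{l+1}\|+\|v_{l+1}-u_{l+1}\|\le Cb(\delta_j+\beta). \tag{16}$$

By Proposition 5.1(2), we always have $\beta\le CR^{n/2}\delta_j$. The Hilbert–Schmidt norm of the error in (14) is therefore at most $CbR^n\delta_j\le\delta_{j+1}$.

*Proof of (15).* Suppose that $s_j\le1$ or $\varrho(z_\mu)\ge2d_j$. We show that neither stopping rule applies.

By Proposition 5.1(3), each $u_l$ is within $\delta_j$ of a vector with $CR^{n\eta}$ entries. So $\beta\le CR^{n\eta/2}\delta_j$. By (16), $S_{j-1}v_l$ is within $CbR^{n\eta/2}\delta_j$ of such a vector. It therefore has at most $Cb^2R^{n\eta}\le R^{(n+3)\eta}$ entries of modulus above $\delta_j$. This excludes the first rule.

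If $s_{j-1}\le1$, then $B_{j-1}$ is empty. Otherwise $d_j\ge2d_{j-1}$, and $\varrho\ge d_j$ on the support of every $v_l$, because $\varrho$ is $1$-Lipschitz. By induction these supports avoid $B_{j-1}$. This excludes the second rule.

*Evaluation.* Let $X_j$ consist of the indices within sup-distance $d_j$ of $B_j$. It is computed in $O(R^n)$ operations, one coordinate at a time. By (15) and Proposition 5.1(1), it is empty if $s_j\le1$, and in general

$$\#X_j\le CR^{n-1+2\eta}s_j.$$

By (14) and Proposition 5.1(2), Lemma 6.1 applies to $E_F$. It gives $\|W^*F_JW-E(t)\|\le CR^4\delta$. The applications of $S_{j-1}$ cost at most

$$C\,\frac{bR}{s_j}\cdot R^{n-1+2\eta}s_j\cdot R^{(n+3)\eta}\le CR^{n+(n+6)\eta}.$$

The number of levels is bounded. The total cost, including the construction of the $S_j$, is $O(R^{n+(2n+7)\eta})$. Since $R^n=N^d$, it remains to take $\eta$ small and then $M_0$ large. ∎

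### 6.3. Proof of Theorem 3.3 in general

If $t\le1$, a Taylor polynomial of degree $O(\log N)$ suffices. Otherwise let $b=\lceil N^\eta\rceil$ and $t_j=tb^{j-J}$, where $J$ is the least integer for which $t_0\le1$. Then $J\le1+1/\eta$, and $t_j>1$ for $j\geq1$.

Put $D_j=\lceil N^\eta(1+t_j)\rceil$ and $\ell_j=wD_j$, where we may assume $w\ge1$. For a scheme of bounded norm and times up to $t_j$, the Taylor polynomial of degree $D_j$ approximates the propagator to within $O(2^{-N^\eta})$. It enlarges supports by at most $\ell_j$. Let $S_0$ be this polynomial for $E(t_0)$, and let $B_0=\emptyset$.

For $j\ge1$, divide the grid into boxes with sides between $\ell_j$ and $2\ell_j$, using a single box if $\ell_j>N$. Call a box *free* if $r\ge100\ell_j$ on it. Let $B_j$ be the union of the other boxes, and $X_j$ its $\ell_j$-neighborhood. Then $r\le C\ell_j$ on $X_j$, and the second hypothesis of Lemma 6.1 holds. The function $r$ and these sets are found in $O(N^d)$ operations.

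Let $\Omega$ be a free box. Take a real cutoff $\chi$, smooth at scale $\ell_j$, equal to $1$ within $2\ell_j$ of $\Omega$ and supported within $3\ell_j$. The coefficients $\chi a_k$ define a smooth scheme $K_\Omega$ on a periodic grid whose side $N'\in[10\ell_j,40\ell_j]$ is a power of four. It is hyperbolic with uniform constants, since for smooth schemes the first condition in (4) implies the second.

We have $K^l1_\Omega=K_\Omega^l1_\Omega$ for $l\le D_j$. So, up to $O(2^{-N^\eta})$, the operator $E(t_j)1_\Omega$ equals $e^{-it_jK_\Omega}1_\Omega$ restricted to the $\ell_j$-neighborhood of $\Omega$. Since $t_j\le N'$ and $N^\eta\le N'\le N$, Section 6.2 applies this operator in $C\ell_j^dN^\eta$ operations, with error below any fixed power of $1/N$. Let $S_j$ be the sum of these approximations over the free boxes.

Lemma 6.1 now gives the required accuracy. The single application of $S_J$ costs $CN^{d+\eta}$. An application of $S_{j-1}$ to a vector supported in $X_j$ involves only points where $r\le C\ell_j$. By (3), it costs $CN^{d-1+\eta}\ell_j$, also when $j=1$. There are at most $bN/t_j$ such applications, and $\ell_j\le CN^\eta t_j$. The total is $O(N^{d+3\eta})$. ∎

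### 6.4. Proofs of the corollaries

*Corollary 3.4.* Let $N\asymp\lambda^{1+\eta}$ be a power of four, with $N\geq4\lambda$. Choose real weights $c_l=-c_{-l}$, $|l|\le w$, for the centered first derivative of order $2w$, and set

$$iKu(x)=\sum_{j=1}^dA_j(x/N)\sum_lc_l\,u(x+le_j)+N^{-1}A_0(x/N)u(x).$$

This scheme is smooth and hyperbolic. The energy estimates for (1) and Sobolev's inequality give $\|u(T)\|_{C^{2w+1}}\le C\lambda^{2w+1+d}\|u(0)\|_{L_2}$ for $T\le1$. The samples of $u$ thus satisfy $\partial_Tu=-iNKu$ with a pointwise error at most

$$CN^{-2w}\lambda^{2w+1+d}\|u(0)\|_{L_2}\le C\lambda^{1+d-2w\eta}\|u(0)\|_{L_2}.$$

By stability, the same bound holds for the root mean square error of the scheme. Sample $u(0)$ by FFT and apply Theorem 3.3 with $t=NT$. Take $\eta$ small and then $w$ large. ∎

*Corollary 3.5.* The adjoint $K^*$ has coefficients $a_{-k}^*$. Replacing $K$ by $\left(\begin{smallmatrix}0&K\\K^*&0\end{smallmatrix}\right)$, we may assume that $a_k=a_{-k}^*$. Put $\gamma=1/(2\kappa)$ and $\Gamma=\gamma(K-i\gamma)^{-1}$, so that $\|\Gamma\|\le1/2$. The scheme

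$$K'=\begin{pmatrix}K-i\gamma&\gamma\\0&0\end{pmatrix}$$

is piecewise smooth and hyperbolic. Its propagator

$$e^{-itK'}=\begin{pmatrix}e^{-\gamma t}e^{-itK}&(e^{-\gamma t}e^{-itK}-1)\Gamma\\0&1\end{pmatrix}$$

is bounded uniformly in $t\ge0$. Hence $O((\kappa/N)\log N)$ successive uses of Theorem 3.3, each with $t=N$, apply $\Gamma$ with error below any fixed power of $1/N$. Finally,

$$K^{-1}=\gamma^{-1}\sum_{l\ge0}(-i)^l\,\Gamma^{l+1},$$

and $O(\log N)$ terms suffice. ∎

## 7. Discussion

Taking powers of a compressed propagator goes back to Engquist, Osher and Zhong [9], who used wavelets. The closest work to ours is that of Demanet and Ying [7], who use repeated squaring in wave atoms for smooth planar media, typically up to a time step equal to the square root of the mesh size. Fast solvers based on explicit geometrical optics are given in [17] in one dimension, and in [8] for scalar waves in the plane. The wave speeds do not cross in these settings. Ahmad et al. [1] treat general vector-valued stencils with boundaries, provided the coefficients are constant. Their recursion towards the boundary is the model for Section 6.3. Section 6.2 runs such a recursion in phase space, towards a set which the algorithm discovers.

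Crossings have mostly been studied one normal form at a time, as in conical refraction [14] or the generic molecular crossings of [11]. Those results describe the solution much more precisely than Theorem 3.2, which only counts the packets that may spread. We know of no earlier almost linear solver for variable coefficients that is free of assumptions on the characteristics.

Several tools are borrowed. Replacing smooth data by Taylor polynomials on small balls, so as to use algebraic bounds, is an idea of Yomdin [18]. The iteration (11) is the usual adiabatic decoupling [13], made uniform in the gaps by (10). Lemma 5.2 is in the spirit of the coherent state estimates of [4]. Soft thresholding is familiar from [10], and inversion through the evolution of a Hermitian dilation appears in [12].

Our results are asymptotic. The constants deteriorate as $\varepsilon\to0$ or $M\to\infty$, and we make no claim about practical speed or rounding errors. The coefficients must be independent of time, since the algorithm takes powers of one matrix. When $\Sigma\ne\emptyset$, Theorem 3.3 and Corollary 3.5 compute the solution of the given scheme, whose accuracy for an underlying interface problem is a separate matter. It would be interesting to know whether $N^\varepsilon$ can be replaced by a power of $\log N$ for analytic coefficients.

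## References

[1] Z. Ahmad, R. Chowdhury, R. Das, P. Ganapathi, A. Gregory, Y. Zhu, Fast stencil computations using fast Fourier transforms, arXiv:2105.06676, 2021.

[2] E. Candès, L. Demanet, Curvelets and Fourier Integral Operators, C. R. Acad. Sci. Paris, Ser. I 336 (2003) 395–398.

[3] E. Candès, L. Demanet, The curvelet representation of wave propagators is optimally sparse, Comm. Pure Appl. Math. 58 (2005) 1472–1528.

[4] M. Combescure, D. Robert, Semiclassical spreading of quantum wave packets and applications near unstable fixed points of the classical flow, Asymptot. Anal. 14 (1997) 377–404.

[5] A. Córdoba, C. Fefferman, Wave packets and Fourier integral operators, Comm. Partial Differential Equations 3 (1978) 979–1005.

[6] I. Daubechies, A. Grossmann, Y. Meyer, Painless nonorthogonal expansions, J. Math. Phys. 27 (1986) 1271–1283.

[7] L. Demanet, L. Ying, Wave atoms and time upscaling of wave equations, Numer. Math. 113 (2009) 1–71.

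[8] L. Demanet, L. Ying, Fast wave computation via Fourier integral operators, Math. Comp. 81 (2012) 1455–1486.

[9] B. Engquist, S. Osher, S. Zhong, Fast wavelet based algorithms for linear evolution equations, SIAM J. Sci. Comput. 15 (1994) 755–775.

[10] D. Donoho, De-noising by soft-thresholding, IEEE Trans. Inform. Theory 41 (1995) 613–627.

[11] G. Hagedorn, Molecular propagation through electron energy level crossings, Mem. Amer. Math. Soc. 111 (536) (1994).

[12] A. Harrow, A. Hassidim, S. Lloyd, Quantum algorithm for linear systems of equations, Phys. Rev. Lett. 103 (2009) 150502.

[13] S. Teufel, Adiabatic Perturbation Theory in Quantum Dynamics, Lecture Notes in Math. 1821, Springer, 2003.

[14] R. Melrose, G. Uhlmann, Microlocal structure of involutive conical refraction, Duke Math. J. 46 (1979) 571–582.

[15] N. Roytwarf, Y. Yomdin, Bernstein classes, Ann. Inst. Fourier (Grenoble) 47 (1997) 825–858.

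[16] W. Rudin, Some theorems on Fourier coefficients, Proc. Amer. Math. Soc. 10 (1959) 855–859.

[17] C. Stolk, A fast method for linear waves based on geometrical optics, SIAM J. Numer. Anal. 47 (2009) 1168–1194.

[18] Y. Yomdin, Volume growth and entropy, Israel J. Math. 57 (1987) 285–300.

[19] M. Zworski, Semiclassical Analysis, Grad. Stud. Math. 138, American Mathematical Society, 2012.
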